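# Nonlinear Causal Discovery through Binary Search in a Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Zhou (2025) state that a sequential pairwise procedure orients the completed partially directed acyclic graph (CPDAG) of a restricted additive noise model (ANM) into the true DAG. We show that their procedure can fail under this assumption, and we prove a stronger recovery theorem for a different procedure. Suppose the CPDAG represents $M$ DAGs and has $m$ undirected edges, at most $\Delta$ of them at any node. Under a local condition that is weaker than the restricted ANM, our polynomial-time algorithm finds the true DAG with at most $\min\{m,\,2\Delta\log_{\Delta+1}M\}$ residual independence tests. For every CPDAG with bounded $\Delta$, this is within a constant factor of the information-theoretic limit $\log_2 M$. For every $\Delta$, there are CPDAGs on which it is optimal up to a factor of two. We also obtain two guarantees that do not assume identifiability. Let $\omega$ be the size of the largest undirected clique. If the local condition fails at $k$ unknown nodes, a parallel algorithm correctly orients all but $k\omega(\omega-1)$ edges. For an arbitrary ANM, a network flow computation finds exactly the identifiable directions in time $2^{O(\omega)}$ times a polynomial.

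## 1 Introduction

A structural causal model describes how random variables $X_1,\ldots,X_p$ are generated along a directed acyclic graph (DAG) $\mathcal G_0$. Conditional independence relations determine this graph only up to its Markov equivalence class, which is summarized by a CPDAG. To orient the remaining edges from observational data, one has to restrict the structural equations. A standard restriction is the additive noise model

$$X_j=f_j(X_{\mathrm{pa}(j)})+N_j,\qquad j=1,\ldots,p, \tag{1}$$

with jointly independent noise variables. A direction can then be examined by a regression followed by an independence test on the residual. Each such test is expensive and can be wrong. We therefore ask how many tests are needed once the CPDAG is known, and what can be recovered when the model assumptions hold only in part.

### 1.1 Relevant Work

Hoyer et al. (2008a) gave a condition under which a bivariate ANM cannot be reversed. Peters et al. (2014) extended it to the restricted ANM and introduced RESIT. This algorithm removes one sink at a time, using $O(p^2)$ tests with up to $p-1$ regressors. LoSAM (Hiremath et al., 2025) is a recent polynomial-time alternative that works from the roots and uses smaller regressions.

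Other methods start from the CPDAG. Tillman et al. (2009) search over subsets of the neighbors of a node, and Wang and Zhou (2021) compare the fit of the two directions of an edge. Huang and Zhou (2025) repeatedly orient an edge whose endpoints follow a pairwise ANM given their known parents. Their main theorem (Section 3.2 of their paper) asserts that this recovers $\mathcal G_0$ under a restricted ANM, and they put the cost of their implementation at $O(m)$ tests. When the DAG is not identifiable, the compatible DAGs have been characterized for linear models (Hoyer et al., 2008b) and for partially linear additive models with Gaussian noise (Rothenhäusler et al., 2018).

Search within an equivalence class has mostly been studied with interventions. He and Geng (2008) choose interventions that divide the class evenly. Choo et al. (2022) use covered edges and graph separators to come within a factor $O(\log p)$ of the number of interventions needed for verification. An intervention reveals the parents of any chosen node. A residual test gives one bit, and its outcome can be interpreted only for suitable sets of regressors.

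### 1.2 Contribution of This Work

We identify sets of variables on which residual tests can be interpreted. We then show that a few tests on these sets always eliminate a large share of the remaining DAGs. Our results are as follows:

- Exact recovery with at most $\min\{m,2\Delta\log_{\Delta+1}M\}$ tests, assuming additivity only at the heads of undirected edges and one non-reversibility condition per such edge (Theorem 6).
- Lower bounds that match up to a constant on every CPDAG of bounded undirected degree, and up to a factor of two on some CPDAGs of each degree (Theorem 7).
- A bound, independent of $p$, on the errors caused by $k$ arbitrary mechanisms (Theorem 8).
- Recovery of exactly the identifiable directions for every ANM (Theorem 10).

To our knowledge, Theorem 6 is the first guarantee for general CPDAGs in which the number of tests is logarithmic in the size of the class. When the CPDAG is an undirected tree, our problem is to locate the root by edge queries, and the order $\Delta\log p/\log\Delta$ is known (see Emamjomeh-Zadeh et al., 2016). The main new step is a balancing lemma for all equivalence classes, in the spirit of the theorem of Kahn and Saks (1984) on sorting with partial information. We take the idea of testing for sinks from RESIT, and the invariant that we use is the standard imset of Studený (2005).

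Section 2 fixes notation. Section 3 contains the main algorithm and the lower bounds. Section 4 treats misspecified and non-identifiable models, Section 5 allows tests to err, and Section 6 concludes. The proofs of the lemmas and theorems are in the appendices.

## 2 Preliminaries

### 2.1 Directed Acyclic Graph

All graphs have node set $V=\{1,\ldots,p\}$. We write $\mathrm{pa}_{\mathcal G}(v)$ for the set of nodes with a directed edge into $v$. A *v-structure* is a pair of edges $u\to v\leftarrow w$ with $u,w$ nonadjacent. An edge $u\to v$ of a DAG is *covered* if $\mathrm{pa}_{\mathcal G}(v)=\mathrm{pa}_{\mathcal G}(u)\cup\{u\}$. We abbreviate $K\setminus\{v\}$ to $K-v$ and $K\cup\{v\}$ to $K+v$.

### 2.2 Markov Equivalence Class

Let $\mathcal M$ be the set of DAGs that are Markov equivalent to $\mathcal G_0$, and let $M=|\mathcal M|$. The CPDAG $\mathcal E$ has their common skeleton. An edge of $\mathcal E$ is undirected exactly when it takes both directions in $\mathcal M$.

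Let $\mathcal U$ be the graph formed by the undirected edges. It has $m\ge1$ edges, maximum degree $\Delta$ and largest clique size $\omega$. A *clique* always means a clique of $\mathcal U$, possibly empty and not necessarily maximal. We use three known results.

- **(F1)** Reversing a covered edge gives a Markov equivalent DAG. Any $\mathcal G\in\mathcal M$ can be turned into any $\mathcal G'\in\mathcal M$ by successive covered edge reversals, applied only to edges on which the two DAGs differ (Chickering, 1995).
- **(F2)** The components of $\mathcal U$ are chordal, and the nodes of a component have the same parents in $\mathcal E$. The members of $\mathcal M$ are exactly the graphs obtained by orienting each component without directed cycles or v-structures (Andersson et al., 1997).
- **(F3)** Given $\mathcal G\in\mathcal M$ and $R\subseteq V$, the members of $\mathcal M$ with the same parent sets as $\mathcal G$ on $R$ can be counted in polynomial time. They form the interventional equivalence class for the targets $\varnothing$ and $\{v\}$, $v\in R$ (Hauser and Bühlmann, 2012), to which the algorithm of Wienöbst et al. (2023) applies.

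For $\mathcal G\in\mathcal M$, put

$$\mathrm{up}_{\mathcal G}(v)=\mathrm{pa}_{\mathcal G}(v)\setminus\mathrm{pa}_{\mathcal E}(v),\qquad K_{\mathcal G}(v)=\mathrm{up}_{\mathcal G}(v)+v .$$

Thus $\mathrm{up}_{\mathcal G}(v)$ consists of the parents that are joined to $v$ by undirected edges of $\mathcal E$. For the true DAG we write $\mathrm{up}_0$ and $K_0$. By (F2), $K_{\mathcal G}(v)$ is a clique, and we say that $v$ *owns* this clique in $\mathcal G$. A clique has at most one owner in a DAG, since two owners would be parents of each other.

A covered edge is undirected in $\mathcal E$ by (F1), and the endpoints of an undirected edge have the same parents in $\mathcal E$. Hence

$$u\to v\text{ is a covered edge of }\mathcal G\iff \mathrm{up}_{\mathcal G}(v)=K_{\mathcal G}(u). \tag{2}$$

### 2.3 Additive Noise Models

For $v\notin S$, the *residual test* $T(v\mid S)$ *passes* if $X_v-g(X_S)$ is independent of $X_S$ for some measurable $g$. Otherwise it *fails*. Until Section 5, all tests are evaluated at the population level. For a clique $K$ and a node $v\in K$, we write

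$$\tau(K,v)=T\bigl(v\mid (K-v)\cup\mathrm{pa}_{\mathcal E}(v)\bigr).$$

A *restricted ANM* is a model (1) in which every edge satisfies the condition of Hoyer et al. (2008a), for every conditioning set in a certain range. Appendix A gives the definition.

## 3 Algorithm Overview

### 3.1 From Pairs to Cliques

The population procedure of Huang and Zhou (2025, Algorithm 1) picks any undirected edge $i-j$ that follows an identifiable bivariate ANM given the known parents of $i$ and $j$. It orients this edge. It then directs edges from $i$ and $j$ into every node that is a neighbor or child of both. The last step presumes that a pair with a mediator cannot follow an ANM, which the restricted ANM does not guarantee.

**Proposition 1.** *Let $N_1,N_2,N_3$ be independent with density proportional to $e^{-t^2-t^4}$, and let*

$$X_1=N_1,\qquad X_2=X_1+N_2,\qquad X_3=2X_1+X_2+N_3 .$$

*This is a restricted ANM whose CPDAG is an undirected triangle. The edge $1-3$ satisfies the pairwise criterion, and a run of the procedure that selects it first returns the false edge $3\to2$.*

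We will instead run tests only on cliques that are known to have an owner in $\mathcal G_0$. On such cliques we need the following property.

**Definition 2 (Regular Node).** A node $j$ is *regular* if one of the following holds:

1. $\mathrm{up}_0(j)=\varnothing$;
2. $\tau(K_0(j),j)$ passes, and $\tau(K_0(j),i)$ fails for all $i\in\mathrm{up}_0(j)$.

**Lemma 3.** *In a restricted ANM, every node is regular.*

The converse is false. For example, regularity places no restriction on the mechanism of a node whose incoming edges are all directed in $\mathcal E$. It also involves only $m$ non-reversibility conditions, whereas the restricted ANM can involve exponentially many.

### 3.2 Key Idea: Balanced Splits of the Equivalence Class

Suppose the true parent sets are known for the nodes in $R\subseteq V$. Let $\mathcal C\subseteq\mathcal M$ be the set of DAGs that have these parent sets. For $\mathcal G\in\mathcal C$ and a clique $K$, define

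$$b_R(K)=\#\{v\notin R:K_{\mathcal G}(v)=K\}-\#\{v\notin R:\mathrm{up}_{\mathcal G}(v)=K\}. \tag{3}$$

We write $b=b_\varnothing$. Up to normalization, $b$ is the standard imset of $\mathcal U$. We call $K$ *active* if $b_R(K)>0$.

**Lemma 4.** *The function $b_R$ is the same for all $\mathcal G\in\mathcal C$. If $K$ is active, then $b_R(K)=1$, and in every $\mathcal G\in\mathcal C$ the clique $K$ has an owner outside $R$ and differs from $\mathrm{up}_{\mathcal G}(v)$ for all $v\notin R$.*

Active cliques can therefore be computed without knowing $\mathcal G_0$, and each has a true owner. For an active $K$, let $n(K,v)$ be the number of DAGs in $\mathcal C$ in which $v$ owns $K$. We call $v$ a *candidate* for $K$ if $n(K,v)>0$.

Finding the owner of an arbitrary active clique may eliminate very few DAGs. The next lemma locates cliques that eliminate many.

**Lemma 5 (Balancing Lemma).** *Suppose $|\mathcal C|\ge2$, and choose a candidate $v_K$ for each active clique $K$.*

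*(a) There are a clique $S$ and distinct active cliques $K_1,\ldots,K_t$ such that*

$$K_i-v_{K_i}=S\ \text{ for all } i,\qquad t>\max\{0,-b_R(S)\}. \tag{4}$$

*(b) Given (4), let $\mathcal F_i$ be the set of DAGs in $\mathcal C$ in which $v_{K_i}$ does not own $K_i$, and let $\mathcal F_0=\mathcal C\setminus\bigcup_{i=1}^t\mathcal F_i$. Then $\mathcal F_0,\ldots,\mathcal F_t$ are disjoint, $|\mathcal F_0|\le|\mathcal F_i|$ for all $i$, and $|S|+t-1\le\Delta$.*

As an illustration, let $\mathcal E$ consist of the undirected triangles $\{1,2,3\}$ and $\{2,3,4\}$, so that $M=10$. Both triangles are active, and $b(\{2,3\})=b(\varnothing)=-1$. Their most frequent owners are $1$ and $4$. Thus (4) holds with $S=\{2,3\}$ and $t=2$, and the sets $\mathcal F_0,\mathcal F_1,\mathcal F_2$ have sizes $2,4,4$.

### 3.3 Algorithm Outline

> **Algorithm 1: Balanced Orientation**
>
> **Input:** the CPDAG $\mathcal E$. Set $R=\varnothing$. While $|\mathcal C|\ge2$, perform the following round.
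>
> 1. For each active $K$, list its candidates in decreasing order of $n(K,v)$. Let $v_K$ be the first.
> 2. Find $S,K_1,\ldots,K_t$ satisfying (4). Index them so that $|\mathcal F_1|\ge\cdots\ge|\mathcal F_t|$, where $|\mathcal F_i|=|\mathcal C|-n(K_i,v_{K_i})$.
> 3. For $i=1,\ldots,t$:
>    - Run $\tau(K_i,v)$ along the list for $K_i$ until a candidate passes. If the last candidate is reached, accept it without a test. Call the accepted node $w$.
>    - Record $(K_i-w)\cup\mathrm{pa}_{\mathcal E}(w)$ as the parent set of $w$, and add $w$ to $R$.
>    - If $w\ne v_{K_i}$, end the round.
>
> **Output:** the only DAG in $\mathcal C$.

The set $\mathcal C$ is represented by the recorded parent sets and is never listed. We can now state our main result.

**Theorem 6.** *Suppose that every node is regular, as is the case in a restricted ANM. Given the CPDAG of $\mathcal G_0$, Algorithm 1 returns $\mathcal G_0$ after at most*

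$$B(\mathcal E)=\min\left\{m,\ \frac{2\Delta\log M}{\log(\Delta+1)}\right\}$$

*residual tests. The variables in each test are one node and its true parents. Apart from the tests, the running time is polynomial in $p$.*

The proof, in Appendix B.5, shows that a round with $c$ tests shrinks $\mathcal C$ by a factor of at least $\sqrt{c+1}$, and that $c\le\Delta$. The saving over a bound linear in $m$ can be exponential: an undirected tree has $m=p-1$ and $M=p$. The next theorem describes the sense in which $B(\mathcal E)$ is optimal.

**Theorem 7.** *Consider deterministic procedures that are given $\mathcal E$ and return $\mathcal G_0$ for every restricted ANM with CPDAG $\mathcal E$.*

*(a) For every $\mathcal E$, a procedure that asks arbitrary yes/no questions about the distribution needs at least $\log_2M$ questions in the worst case.*

*(b) Let $\Delta,h\ge1$, and let $\mathcal E$ consist of $h$ disjoint undirected stars with $\Delta$ leaves each. A procedure that uses residual tests with arbitrary sets of regressors needs at least $h\Delta=\Delta\log M/\log(\Delta+1)$ tests in the worst case.*

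Consequently, the worst-case number of tests is $\Theta(\log M)$ for each individual CPDAG of bounded undirected degree. Part (b) shows that the factor $\Delta/\log(\Delta+1)$ cannot be removed in general.

**Remark.** The proof of Theorem 6 uses only the pattern of passes and failures in Definition 2. It applies unchanged to any other class of mechanisms, such as post-nonlinear ones, whose membership test has this pattern. The same holds for Theorem 8 below.

## 4 Edge Orientation beyond Restricted Models

### 4.1 Misspecified Mechanisms

A sequential method can turn one mistake into many. If the last edge of a directed path is tested first and wrongly reversed, the first rule of Meek (1995) reverses the entire path. Algorithm 1 is open to the same problem. The following variant avoids it by running more tests, and it requires no counting.

> **Algorithm 2: Parallel Orientation**
>
> **Input:** the CPDAG $\mathcal E$. Set $e=b$.
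>
> For $s=\omega,\omega-1,\ldots,2$, process in parallel all cliques $K$ with $|K|=s$ and $e(K)>0$:
>
> 1. Run $\tau(K,v)$ for all $v\in K$ except the node with the largest index.
> 2. Let $w$ be a node that passes, or the untested node if none passes.
> 3. Record the pair $(K,w)$ and increase $e(K-w)$ by one.
>
> **Output:** a recorded pair $(K,w)$ proposes $u\to w$ for each $u\in K-w$. Direct every undirected edge of $\mathcal E$ for which exactly one direction is proposed.

**Theorem 8.** *Suppose that at most $k$ nodes are not regular. Algorithm 2 runs in polynomial time and uses at most $m+k\omega(\omega-1)/2$ tests, in $\omega-1$ parallel rounds. All but at most $k\omega(\omega-1)$ edges of its output are directed as in $\mathcal G_0$.*

The algorithm is not told $k$ or the exceptional nodes, and their mechanisms may be arbitrary. For $k=0$, it recovers $\mathcal G_0$ with at most $m$ tests.

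### 4.2 Partial Identifiability

Consider the network whose vertices are the cliques. For each $v\in K$, it has an arc $(K,v)$ from $K$ to $K-v$. A *flow* assigns nonnegative integers to the arcs so that outflow minus inflow equals $b(K)$ at each $K$.

**Lemma 9.** *The map that sends $\mathcal G$ to the indicator of the arcs $(K_{\mathcal G}(v),v)$, $v\in V$, is a bijection from $\mathcal M$ to the set of flows.*

This representation lets us drop the identifiability assumption altogether.

**Theorem 10.** *Let $X$ follow any ANM with DAG $\mathcal G_0$. Let $\mathcal M^*$ be the set of $\mathcal G\in\mathcal M$ such that $X$ follows an ANM with DAG $\mathcal G$. From $\mathcal E$ and one round of at most $p\omega2^{\omega-1}$ residual tests, one can compute in time $2^{O(\omega)}p^{O(1)}$ all edges that have the same direction throughout $\mathcal M^*$, together with these directions.*

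In particular, $\mathcal G_0$ is recovered exactly when $\mathcal M^*=\{\mathcal G_0\}$. No method based on $\mathcal E$, the distribution of $X$ and the model (1) can determine a further direction.

## 5 Structural Learning Consistency

Now replace the population tests by statistical tests. Suppose that each test $\tau(K_0(j),i)$, $i\in K_0(j)$, gives the wrong outcome with probability at most $\delta$. The tests may share the same data, and nothing is assumed about tests on other cliques.

**Corollary 11.** *(a) If every node is regular, Algorithm 1 returns $\mathcal G_0$ with probability at least $1-\delta B(\mathcal E)$. If its input is an estimate $\widehat{\mathcal E}$, this bound decreases by $\mathbb P(\widehat{\mathcal E}\neq\mathcal E)$.*

*(b) If at most $k$ nodes are not regular, the expected number of edges that Algorithm 2, given $\mathcal E$, fails to direct correctly is at most $\omega(\omega-1)(k+m\delta)$.*

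For bounded $\Delta$, the orientation stage is therefore consistent as soon as $\delta\log M\to0$, even if $p$ grows with the sample size. For $k=0$, part (b) bounds the expected fraction of undirected edges not correctly oriented by $\omega(\omega-1)\delta$, whatever the size of the graph.

## 6 Discussion

Residual tests can carry out a binary search in a Markov equivalence class, although their outcomes can be interpreted only on particular cliques. The invariant that identifies these cliques also limits the spread of errors and describes the class as a set of flows.

Our counts do not include the cost of learning the CPDAG, and Corollary 11 takes the accuracy of a single test as given. We have not evaluated the algorithms numerically. For unbounded $\Delta$, we do not know whether a polynomial-time algorithm can be optimal up to a constant on every individual CPDAG. Nor do we know whether the factor $\omega(\omega-1)$ in Theorem 8 is necessary.

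## Appendix A. Restricted Additive Noise Model

Consider a bivariate model $Y=f(X)+N$. Let $\xi$ and $\nu$ be the log-densities of $X$ and $N$ on $\mathbb R$, and suppose that $f,\xi,\nu$ are three times continuously differentiable. The model satisfies *Condition (H)* (Hoyer et al., 2008a) if the equation

$$\xi'''=(\xi''-\nu'f'')\left(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\right)-2\nu''f'f''+\nu'f''' \tag{5}$$

fails at some point $(x,y)$ with $\nu''f'\neq0$. Here the derivatives of $\xi$ and $f$ are evaluated at $x$, and those of $\nu$ at $y-f(x)$.

The model (1) is a *restricted ANM* (Peters et al., 2014) if the following holds for every edge $i\to j$ and every set $S$ of non-descendants of $j$ that contains $\mathrm{pa}_{\mathcal G_0}(j)-i$ and excludes $i$ and $j$. There is a value $x_S$ such that, conditional on $X_S=x_S$, the bivariate model for $X_j$ given $X_i$ satisfies Condition (H). So that conditioning on a single value is well defined, we take all marginal densities to be positive and continuous.

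**Lemma 12.** *Condition (H) holds for every $\xi$ as above in each of the following cases:*

1. *$f$ is affine and nonconstant, and the noise density is even and not Gaussian;*
2. *$f(x)=x^2$, and the noise is standard Gaussian.*

*Proof.* In the first case, let $a\neq0$ be the slope. Equation (5) reads $\xi'''(x)=-a\,\xi''(x)\,\nu'''(s)/\nu''(s)$. Suppose it holds for all $x$ and all $s$ with $\nu''(s)\ne0$. A log-density on $\mathbb R$ is not affine, so $\xi''(x)\neq0$ for some $x$. Hence $\nu'''/\nu''$ is constant on $\{\nu''\ne0\}$. This ratio is odd, so the constant is zero. Then $(\nu'')^2$ has zero derivative everywhere, and the noise is Gaussian, a contradiction.

In the second case, (5) reads $\xi'''(x)=\{\xi''(x)+2(y-x^2)\}/x+8x$ for $x\ne0$. Only the right side depends on $y$. ∎

For any DAG, consider linear equations with nonzero edge coefficients and noise density proportional to $e^{-t^2-t^4}$. The joint density is a positive Schwartz function, so all marginal densities are positive and smooth. By Lemma 12, this is a restricted ANM. We refer to such a model as a *quartic-noise model*.

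## Appendix B. Proofs

### B.1 Proof of Proposition 1

The model is a quartic-noise model. Its DAG is complete, so its CPDAG is undirected. We have $X_3=3X_1+(N_2+N_3)$. The variable $N_2+N_3$ is independent of $X_1$ and has a smooth, positive, even density. It is not Gaussian, because by Cramér's theorem a sum of independent variables is Gaussian only if the summands are.

By Lemma 12, the pair $(X_1,X_3)$ follows a bivariate ANM satisfying Condition (H). This is the pairwise criterion with empty parent sets. The procedure orients $1\to3$. Since node $2$ is a neighbor of both endpoints, it then orients $1\to2$ and $3\to2$. ∎

### B.2 Proof of Lemma 3

We first record what a passing test implies when the marginal densities are positive and continuous. Suppose $T(i\mid W)$ passes. The conditional density $p(x\mid w)$ of $X_i$ given $X_W=w$ is positive and jointly continuous. By Scheffé's lemma it is $L^1$-continuous in $w$, so its unique median $g(w)$ is continuous. The centered density $p(\,\cdot+g(w)\mid w)$ is the same for almost all $w$, and hence for all $w$ by continuity. Thus

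$$\log p(x\mid w)=\rho(x-g(w))\quad\text{for all }x,w, \tag{6}$$

for some log-density $\rho$.

Now fix $j$. The test $\tau(K_0(j),j)=T(j\mid\mathrm{pa}_{\mathcal G_0}(j))$ passes by (1). Let $i\in\mathrm{up}_0(j)$ and $S=\mathrm{pa}_{\mathcal G_0}(j)-i$. By (F2), $\tau(K_0(j),i)=T(i\mid S+j)$. Suppose this test passes.

Choose $x_S$ at which Condition (H) holds. By (1) and (6), the log-density of $(X_i,X_j)$ given $X_S=x_S$ is

$$L(x,y)=\xi(x)+\nu(y-f(x))=\eta(y)+\rho(x-g(y))$$

for some function $\eta$. We now follow the computation of Hoyer et al. (2008a).

Fixing $y$ shows that $\rho$ is three times continuously differentiable. It is not affine, so $\rho''(t_0)\ne0$ for some $t_0$. Given $y_0$, put $x_0=t_0+g(y_0)$. Since $g$ is continuous and $\rho'$ is invertible near $t_0$, the identity $\rho'(x_0-g(y))=L_x(x_0,y)$ shows that $g$ is differentiable at $y_0$.

It follows that $L_{xy}=-g'(y)L_{xx}$. On the open set where $L_{xy}=-\nu''f'\neq0$, we obtain

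$$-\frac1{g'(y)}=\frac{L_{xx}}{L_{xy}}=-f'+\frac{\nu'f''-\xi''}{\nu''f'} .$$

Differentiating in $x$ and multiplying by $\nu''f'$ gives (5) on this whole set. This contradicts Condition (H). ∎

### B.3 Proof of Lemma 4

Let $u\to v$ be covered, and put $S=\mathrm{up}_{\mathcal G}(u)$. By (2), the joint contribution of $u$ and $v$ to $b$ is $+1$ at $S\cup\{u,v\}$ and $-1$ at $S$. It is the same after the edge is reversed. By (F1), $b$ is therefore constant on $\mathcal M$. The nodes of $R$ contribute the same terms in every member of $\mathcal C$, so $b_R$ is constant on $\mathcal C$.

The first count in (3) is at most one. If $b_R(K)>0$, the first count is therefore one and the second is zero. ∎

### B.4 Proof of Lemma 5

(a) Let $a$ be the number of active cliques. For a clique $S$, let $t(S)$ be the number of active $K$ with $K-v_K=S$, and put $d(S)=\max\{0,-b_R(S)\}$. The values of $b_R$ sum to zero, so Lemma 4 gives

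$$\sum_S d(S)=a=\sum_S t(S).$$

Suppose that $t(S)\le d(S)$ for all $S$. Then equality holds for all $S$, and (3) gives

$$|V\setminus R|=\sum_K|K|\,b_R(K)=\sum_{K\text{ active}}|K|-\sum_S|S|\,t(S)=a .$$

In any $\mathcal G\in\mathcal C$, the $a$ active cliques have distinct owners outside $R$. Hence $K_{\mathcal G}(u)$ is active for every $u\notin R$.

Take distinct $\mathcal G,\mathcal G'\in\mathcal C$. By (F1), some covered edge $u\to v$ of $\mathcal G$ is reversed in $\mathcal G'$. The parent sets of $u$ and $v$ differ between the two DAGs, so $u,v\notin R$. By (2), the active clique $K_{\mathcal G}(u)$ equals $\mathrm{up}_{\mathcal G}(v)$, which contradicts Lemma 4. Thus $t(S)>d(S)$ for some $S$.

(b) Write $v_i=v_{K_i}$, so that $K_i=S+v_i$. The nodes $v_i$ are distinct, and they lie outside $R$ by Lemma 4.

*Disjointness.* Suppose $\mathcal G\in\mathcal F_i\cap\mathcal F_j$ with $i,j\ge1$. The owners $u_i$ of $K_i$ and $u_j$ of $K_j$ both lie in $S$. If they were distinct, each would be a parent of the other. So $u_i=u_j$, which gives $K_i=K_j$ and $i=j$.

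*Sizes.* Fix $i\ge1$ and let $\mathcal G\in\mathcal F_0$. Then $\mathrm{up}_{\mathcal G}(v_j)=S$ for all $j$, so the second count in (3) at $S$ is at least $t$. Since $b_R(S)>-t$, some $u\notin R$ owns $S$ in $\mathcal G$. By (2), the edge $u\to v_i$ is covered.

Reversing this edge changes only the parent sets of $u$ and $v_i$. The result is a member of $\mathcal C$ in which $u$ owns $K_i$, so it lies in $\mathcal F_i$. We recover $\mathcal G$ from it by reversing the edge between $v_i$ and the owner of $K_i$. We have thus defined an injection from $\mathcal F_0$ into $\mathcal F_i$.

*Degree.* Since $\mathcal C\ne\varnothing$ and $|\mathcal F_0|\le|\mathcal F_1|$, some $\mathcal F_i$ with $i\ge1$ is nonempty. Hence $S\neq\varnothing$. A node of $S$ is adjacent in $\mathcal U$ to the other $|S|-1$ nodes of $S$ and to $v_1,\ldots,v_t$. So $|S|-1+t\le\Delta$. ∎

### B.5 Proof of Theorem 6

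*Correctness.* Suppose $\mathcal G_0\in\mathcal C$ at the start of a round. Step 2 is possible by Lemma 5(a). By Lemma 4, each $K_i$ equals $K_0(j)$ for some $j\notin R$, and $j$ is a candidate for $K_i$. All other candidates lie in $\mathrm{up}_0(j)$.

As $j$ is regular, Step 3 accepts $j$ after at most $|\mathrm{up}_0(j)|$ tests. By (F2), these tests involve only $j$ and its true parents. Hence $\mathcal G_0$ stays in $\mathcal C$. Each round enlarges $R$, so the algorithm returns $\mathcal G_0$ after at most $p$ rounds. A node enters $R$ at most once, so there are at most $\sum_j|\mathrm{up}_0(j)|=m$ tests.

*Progress in one round.* Let $c$ be the number of tests in a round. Let $\mathcal C$ and $\mathcal C'$ be the sets before and after the round, and put $q=|\mathcal C|/|\mathcal C'|$.

Every clique examined before the last one costs at most one test, because its first candidate is accepted. The last one costs at most $|S|$ tests. By Lemma 5(b),

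$$c\le t-1+|S|\le\Delta .$$

We claim that $q\ge\max\{2,c-1\}$. There are two cases.

Suppose $\mathcal G_0\in\mathcal F_0$. Then $c\le t$ and $\mathcal C'=\mathcal F_0$. Lemma 5(b) gives $q\ge t+1$, which proves the claim.

Suppose $\mathcal G_0\in\mathcal F_i$ with $i\ge1$. By disjointness, the round ends at $K_i$. Let its true owner $w$ have position $r\ge2$ in the list for $K_i$. Then $c\le i-1+r$ and $|\mathcal C'|\le n(K_i,w)$. The orderings in Steps 1 and 2 give

$$2\,n(K_i,w)\le|\mathcal C|,\qquad (r-1)\,n(K_i,w)\le|\mathcal F_i|\le|\mathcal C|/i .$$

Hence $q\ge2$ and $q\ge i(r-1)$. Since $(i-1)(r-2)\ge0$, we have $i(r-1)\ge i+r-2\ge c-1$. This proves the claim.

*Total number of tests.* For every $c\ge0$ we have $\max\{2,c-1\}^2\ge c+1$. Concavity of the logarithm gives $\log(c+1)\ge(c/\Delta)\log(\Delta+1)$ for $0\le c\le\Delta$. Therefore

$$c\le\frac{\Delta\log(c+1)}{\log(\Delta+1)}\le\frac{2\Delta\log q}{\log(\Delta+1)} .$$

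The product of the factors $q$ over all rounds is $M$. Summing over the rounds gives the second bound.

*Running time.* A round needs one member of $\mathcal C$, to evaluate (3), and $O(p^2)$ counts of DAGs with prescribed parent sets. To obtain such a count, orient the edges of $\mathcal E$ at the prescribed nodes accordingly. If the prescriptions conflict with each other or with $\mathcal E$, or create a v-structure, the count is zero.

Otherwise, apply the polynomial-time algorithm of Dor and Tarsi (1992). It orients the remaining edges without directed cycles or new v-structures, or reports that this is impossible. In the latter case the count is zero. In the former case it supplies a member of the set to be counted, and (F3) applies. ∎

### B.6 Proof of Theorem 7

(a) Every DAG in $\mathcal M$ carries a quartic-noise model. The binary decision tree of the procedure must therefore have at least $M$ leaves.

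(b) A member of $\mathcal M$ is determined by choosing a root in each star, so $M=(\Delta+1)^h$. Let the roots be standard Gaussian. Let every other variable be the square of its parent plus standard Gaussian noise.

The marginal densities are positive and continuous. The conditional densities in the definition of a restricted ANM are smooth. Indeed, each is proportional to a Gaussian density or Gaussian convolution, multiplied by factors of the form $e^{-(y-x^2)^2/2}$. By Lemma 12, all these models are restricted ANMs.

First consider one star with center $z$. Let $P_z$ be the model rooted at $z$, and let $P_i$ be the model rooted at the leaf $i$. Say that $T(v\mid S)$ *concerns* $i$ if $v=i$ or $(v,S)=(z,\{i\})$. A test concerns at most one leaf.

We claim that a test that does not concern $i$ has the same outcome under $P_z$ and $P_i$. This is clear if $S=\varnothing$. For $S\ne\varnothing$, there are three cases.

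*Case 1: $v\ne i$ is a leaf and $z\in S$.* In both models $X_v=X_z^2+N_v$, with $N_v$ independent of all the other $X$-variables. The test passes in both.

*Case 2: $v\ne i$ is a leaf and $z\notin S$.* Suppose that $X_z^2+N_v-g(X_S)$ is independent of $X_S$. Divide its conditional characteristic function by the characteristic function of $N_v$, which has no zeros. This shows that $X_z^2-g(X_S)$ is independent of $X_S$. The conditional support of this variable is $[-g(X_S),\infty)$, so $g(X_S)$ is almost surely constant. Thus $X_z^2$ is independent of $X_\ell$ for each $\ell\in S$.

However, $\mathbb E[X_\ell\mid X_z^2]=X_z^2$ if $\ell$ is a child of $z$, and $\mathbb E[X_z^2\mid X_\ell]=X_\ell^4+1$ if $\ell$ is the root. So the test fails in both models.

*Case 3: $v=z$ and $S$ contains a leaf $\ell\ne i$.* In both models $\ell$ is a child of $z$. Let $\psi$ be the conditional density of $X_z$ at some value $x_S$. Increasing $x_\ell$ by one multiplies $\psi(x)$ by $Ce^{x^2}$, for a constant $C>0$.

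If the test passed, (6) would give $\psi(x-a)=Ce^{x^2}\psi(x)$ for some $a$, necessarily nonzero. By iteration,

$$\psi(x-na)=C^n\exp\Bigl\{\sum_{l=0}^{n-1}(x-la)^2\Bigr\}\psi(x).$$

The sum grows like $a^2n^3/3$, so the right side tends to infinity uniformly for $x\in[0,1]$. This contradicts $\int\psi=1$. The test fails in both models, and the claim is proved.

Different stars are independent. So $T(v\mid S)$ has the same outcome as the test in which $S$ is restricted to the star of $v$, and we say that the two tests concern the same leaf.

Run the procedure on the model in which all roots are centers. If it uses fewer than $h\Delta$ tests, there is a leaf $i$ that no test concerns. Moving the root of that star to $i$ changes the DAG but none of the outcomes. The procedure is wrong on one of these two models. ∎

### B.7 Proof of Theorem 8

View a pair $(K,w)$ with $|K|\ge2$ as an arc that leaves $K$ and enters $K-w$. Call it *true* if $K=K_0(w)$. A true arc that is not recorded is *missing*, and a recorded arc that is not true is *spurious*. At most one missing arc and one spurious arc leave any clique.

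Fix $K$ with $|K|=s\ge2$. Let $x(K)=1$ if $K$ has an owner in $\mathcal G_0$, and $x(K)=0$ otherwise. By (3), $x(K)$ equals $b(K)$ plus the number of true arcs entering $K$. At stage $s$, the value $e(K)$ equals $b(K)$ plus the number of recorded arcs entering $K$. Hence

$$e(K)=x(K)+\#\{\text{spurious arcs entering }K\}-\#\{\text{missing arcs entering }K\}. \tag{7}$$

If $K$ is processed and has a regular owner, the algorithm records the true arc. Together with (7), this has two consequences.

- Suppose a missing arc leaves $K$. Either the owner of $K$ is not regular, or $K$ is not processed. In the latter case $e(K)\le0$ and $x(K)=1$, so a missing arc enters $K$.
- Suppose a spurious arc leaves $K$. Either $K$ has an owner that is not regular, or $x(K)=0<e(K)$. In the latter case a spurious arc enters $K$.

Let $k_s$ be the number of nodes $j$ that are not regular and have $|K_0(j)|=s$. Let $\mu_s$ and $\sigma_s$ count the missing and spurious arcs that leave cliques of size $s$. Each arc enters exactly one clique, so

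$$\mu_s\le\mu_{s+1}+k_s,\qquad \sigma_s\le\sigma_{s+1}+k_s,\qquad \mu_{\omega+1}=\sigma_{\omega+1}=0 .$$

Thus $\mu_s,\sigma_s\le k$ for all $s$.

An undirected edge with true direction $u\to v$ is directed correctly unless $(K_0(v),v)$ is missing or a spurious arc proposes $v\to u$. An arc that leaves a clique of size $s$ accounts for $s-1$ edges. The number of exceptions is therefore at most

$$\sum_{s=2}^\omega(s-1)(\mu_s+\sigma_s)\le k\omega(\omega-1).$$

Recording an arc at stage $s$ costs $s-1$ tests. The true arcs cost at most $m$ tests in total, and the spurious arcs at most $k\omega(\omega-1)/2$. Finally, $b$ has at most $2p$ nonzero values and each recorded arc changes one value of $e$. So the running time is polynomial. ∎

### B.8 Proof of Lemma 9

By (3) and Lemma 4, every $\mathcal G\in\mathcal M$ gives a flow, and this flow determines $\mathcal G$. For the converse, we use the summation that turns standard imsets into characteristic imsets (Studený et al., 2010; see Johnson and Semnani, 2025, for general directed graphs).

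Take any flow and a nonempty clique $Q$. No arc enters the collection $\{K:K\supseteq Q\}$ from outside, and the arcs that leave it are the $(K,v)$ with $v\in Q\subseteq K$. The total flow on these arcs is $\sum_{K\supseteq Q}b(K)$, which is the same for all flows. For the flow of $\mathcal G_0$ it equals one, because $Q$ has exactly one sink in $\mathcal G_0$. Hence, in every flow,

$$\text{the arcs }(K,v)\text{ with }v\in Q\subseteq K\text{ carry exactly one unit in total.} \tag{8}$$

For $Q=\{v\}$, (8) says that exactly one arc of the form $(K,v)$ is used, with value one. Call its initial clique $K(v)$, and draw $u\to v$ for all $u\in K(v)-v$. Applied to pairs, (8) shows that each edge of $\mathcal U$ receives exactly one direction. There is no v-structure, since each $K(v)$ is a clique.

Applied to triangles, (8) shows that every triangle has a sink. In an orientation of a chordal graph, a shortest directed cycle is a triangle. So there is no directed cycle. By (F2), the orientation defines a member of $\mathcal M$, and its flow is the given one. ∎

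### B.9 Proof of Theorem 10

We first show that $\mathcal G\in\mathcal M$ lies in $\mathcal M^*$ if and only if $\tau(K_{\mathcal G}(v),v)$ passes for all $v$. Necessity follows from (1).

For sufficiency, note that $X$ is Markov to $\mathcal G_0$, and hence to $\mathcal G$. Fix a topological order of $\mathcal G$. The residual of $X_v$ is independent of the parents of $v$. Given these parents, it is also independent of the other predecessors of $v$. It is therefore independent of all predecessors jointly. So the residuals are jointly independent, and $\mathcal G\in\mathcal M^*$.

Every nonempty clique $K$ satisfies $v\in K\subseteq K_0(v)$, where $v$ is its sink in $\mathcal G_0$. Thus there are at most $p2^{\omega-1}$ nonempty cliques and at most $p\omega2^{\omega-1}$ arcs. The same argument lists them from any member of $\mathcal M$. Run $\tau(K,v)$ for every arc, and delete the arcs that fail. By Lemma 9, the flows on the remaining network correspond to $\mathcal M^*$.

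Let $u-v$ be undirected in $\mathcal E$. Some member of $\mathcal M^*$ contains $u\to v$ if and only if a flow still exists after all arcs $(K,u)$ with $v\in K$ are also deleted. Since $b$ is integer-valued, one maximum-flow computation decides this. The $2m$ computations together determine the required edges and directions. ∎

### B.10 Proof of Corollary 11

(a) Fix a rule for breaking ties. The population run of Algorithm 1 on $\mathcal E$ performs a deterministic list of at most $B(\mathcal E)$ tests, all of the form $\tau(K_0(j),i)$. If the input is $\mathcal E$ and these tests are all correct, the sample run coincides with the population run. A union bound gives the result.

(b) Call $j$ *faulty* if it is not regular, or if one of the $|\mathrm{up}_0(j)|$ tests that Algorithm 2 would run on $K_0(j)$ is wrong. The expected number of faulty nodes is at most $k+m\delta$. The proof of Theorem 8 uses regularity only to ensure that a processed clique with a regular owner records its true arc. It therefore applies to each realization, with $k$ replaced by the number of faulty nodes. Taking expectations completes the proof. ∎
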